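# FIXED POINT OPTIMIZATION ALGORITHMS WITH RANDOM AND TIME-VARYING ORDERS OF USERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies finitely many users who minimize the sum of their smooth convex functions over the common fixed points of their averaged nonexpansive mappings in a Hilbert space. Iiduka proved weak convergence of an anchored incremental gradient method for strictly convex functions, bounded iterates, and a fixed order of users. He left changing and random orders open. We keep his update and boundedness assumption and weaken his step-size conditions. For every stationary ergodic order that gives the users equal shares, we prove that the objective gap and the fixed point residual tend to zero in probability. If the solution is unique, the iterates converge to it weakly in probability. Neither strong convexity nor an error bound is needed. For mappings built from projections, proximity operators, and gradient steps, we also obtain convergence along every sequence of permutations. Two infinite-dimensional examples show that pathwise convergence fails for general firmly nonexpansive mappings: almost surely under independent sampling, and along a deterministic sequence of permutations.

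**Key words.** distributed optimization, fixed point optimization algorithm, incremental gradient method, nonexpansive mapping, random order, stationary process

**AMS subject classifications.** 47H09, 65K05, 90C15, 90C25

## 1. Introduction

This paper analyzes distributed algorithms for the problem

$$\text{minimize } f(x):=\sum_{i\in I}f^{(i)}(x)\ \text{ subject to } x\in X:=\bigcap_{i\in I}\mathrm{Fix}\big(T^{(i)}\big).\tag{1.1}$$

Here $I:=\{1,\dots,K\}$, and only user $i$ knows the convex function $f^{(i)}$ and the nonexpansive mapping $T^{(i)}$, both defined on a real Hilbert space $H$.

In Iiduka's incremental algorithm [7], user $i$ keeps an anchor $x^{(i)}$, as in Halpern's method [5], and a direction $d^{(i)}$. On receiving a point $x$ in round $n$, the user computes

$$d^{(i)}\leftarrow-\nabla f^{(i)}(x)+\beta_nd^{(i)},\qquad x\leftarrow\alpha_nx^{(i)}+(1-\alpha_n)T^{(i)}\big(x+\lambda_nd^{(i)}\big)\tag{1.2}$$

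and passes $x$ on. Theorem 3.1 of [7] gives weak convergence to the solution. It assumes firmly nonexpansive $T^{(i)}$, strictly convex $f^{(i)}$ with Lipschitz gradients, bounded iterates, and the same order of users in every round. For

$$\lambda_n=\frac{\lambda_0}{(n+1)^a},\qquad\alpha_n=\frac1{(n+1)^b},\qquad\beta_n=\frac1{(n+2)^c},\tag{1.3}$$

it requires $0<a<b<1-a$ and $c>b$. The proof rests on the estimate $\|x_{n+1}-x_n\|=o(\lambda_n)$, which is lost when the order changes. Two cases were therefore left open: an order that varies between rounds [7, Subsection 3.2], and one user drawn at random at each time [7, Section 6].

Related results need additional structure. The methods of [8] converge for a strongly convex objective, or for a strictly convex one in finite dimensions; otherwise only a subsequence is controlled. Random constraint projection methods [11, 13] are analyzed in finite dimensions under regularity assumptions on the constraints. Random products of averaged mappings with a common fixed point converge weakly almost surely [6], but they involve no objective. The recent centralized method of [2] has last-iterate guarantees for the objective under a geometric condition, and ergodic guarantees without it.

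The closest work is [9], which studies a stochastic version of (1.2) with essentially the step sizes of [7]. It states that weak cluster points are almost surely optimal. One of its assumptions is that the user drawn at time $n$ is drawn again after a bounded lag $m(n)$, which excludes independent sampling from two or more users. Shuffled cycles are listed there as an example. However, the induction after (3.8) in the arXiv version chains an estimate for the lag $m(n)$ to one for $m(n-1)$. We can justify that step only for a constant lag, that is, for a periodic order. We use no result of [9].

Our goal is to treat both open cases without changing (1.2). Like [7], we assume Lipschitz gradients, the existence of a solution, and bounded iterates. Our step-size conditions are weaker, and for (1.3) they allow $0<a<b\le1$ and $c>b-a$.

- **Stationary orders (Theorem 3.1).** For all averaged mappings and every stationary ergodic order with equal shares, the objective gap and the residual vanish in probability. If the solution is unique, the iterates converge weakly in probability. This contains Theorems 3.1, 3.2, and 4.1 of [7].
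- **Individual orders (Theorem 4.1).** For a class of mappings generated by projections, proximity operators, and gradient steps, these limits hold along every sequence of permutations. They also hold almost surely under independent uniform sampling if $\lambda_n\log n\to0$.
- **Sharpness (Theorem 5.1).** For general firmly nonexpansive mappings in infinite dimensions, both of these pathwise statements fail, whichever admissible step sizes are used.

The main idea is to compare $x_{n+1}$ with the $n$th iterate of a second run whose order is shifted by one round. The two runs then call the same users at the same time, and stationarity gives the second run the same law as the first. Driving two trajectories by common randomness is standard for iterated random functions [4]. Theorem 4.1 uses an earlier iterate as a comparison point, an idea taken from the last-iterate analysis of stochastic gradient descent [12].

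Section 2 fixes the assumptions and preliminary facts. Sections 3 and 4 prove the convergence theorems, Section 5 constructs the counterexamples, and Section 6 lists what remains open.

## 2. Assumptions, Problem Statement, and Preliminary Results

A mapping is *averaged* if it equals $(1-t)\mathrm{Id}+tU$ with $t\in(0,1)$ and $U$ nonexpansive. Firmly nonexpansive mappings are those with $t=1/2$. We consider Problem (1.1) under the following assumption.

**Assumption 2.1.**

(A1) *Each $T^{(i)}\colon H\to H$ is averaged.*

(A2) *Each $f^{(i)}\colon H\to\mathbb R$ is convex and has an $L$-Lipschitz gradient.*

(A3) *Problem (1.1) has a solution $x^\star$.*

Put $f^\star:=f(x^\star)$, and define the residual $r(x):=\max_{i\in I}\|x-T^{(i)}x\|$.

**Proposition 2.1** ([1]).

(i) *The composition of two averaged mappings is averaged. If they have a common fixed point, its fixed points are exactly their common fixed points.*

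(ii) *If $T$ is averaged, there is $\rho>0$ such that $\|Tx-z\|^2\le\|x-z\|^2-\rho\|x-Tx\|^2$ for all $x\in H$ and $z\in\mathrm{Fix}(T)$.*

(iii) *If $T$ is nonexpansive, $z_m\rightharpoonup z$, and $z_m-Tz_m\to0$, then $Tz=z$.*

(iv) *If $g$ is convex with an $L$-Lipschitz gradient, then $\mathrm{Id}-\lambda\nabla g$ is nonexpansive for $\lambda\in[0,2/L]$, and*
$$g(z)\ge g(x)+\langle\nabla g(x),z-x\rangle+\frac1{2L}\|\nabla g(z)-\nabla g(x)\|^2\quad(x,z\in H).$$

**Proposition 2.2** ([14]). *Let $a_n\ge0$, $t_n\in(0,1]$, and $\sum_nt_n=\infty$. If $a_{n+1}\le(1-t_n)a_n+o(t_n)$, then $a_n\to0$.*

The next fact takes the place of an error bound.

**Proposition 2.3.** *Let $B\subset H$ be bounded and $\varepsilon>0$. There is $C$ such that $f^\star-f(x)\le\varepsilon+Cr(x)$ on $B$. If $x^\star$ is the only solution, then for each $v\in H$ there is $C$ such that*
$$|\langle x-x^\star,v\rangle|\le\varepsilon+C\big(r(x)+|f(x)-f^\star|\big)\quad(x\in B).$$

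*Proof.* Suppose that the first claim fails for $C=m$ at $z_m\in B$, for every $m$. Since $f$ is bounded on $B$, we have $r(z_m)\to0$. A weak cluster point $z$ lies in $X$ by Proposition 2.1(iii). Weak lower semicontinuity gives $f(z)\le f^\star-\varepsilon$, which is impossible. If the second claim fails, the same argument gives a solution $z$ with $|\langle z-x^\star,v\rangle|\ge\varepsilon$. □

## 3. Fixed Point Optimization Algorithm with a Stationary Schedule

Fix an integer $J\ge1$. A *schedule* is a sequence $\omega=(\omega_n)_{n\ge0}$, where $\omega_n=(S_n^1,\dots,S_n^J)$ is a list of nonempty subsets of $I$. The users in $S_n^j$ act in parallel at step $j$ of round $n$.

**Algorithm 3.1.**

*Step 0.* Choose $x_0\in H$. User $i$ chooses $x^{(i)},d^{(i)}\in H$. These data are deterministic.

*Step 1.* Put $x_n^0:=x_n$. For $j=1,\dots,J$, each user $i\in S_n^j$ computes
$$d^{(i)}\leftarrow-\nabla f^{(i)}(x_n^{j-1})+\beta_nd^{(i)},\qquad u_n^{j,i}:=x_n^{j-1}+\lambda_nd^{(i)},$$
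and the next point is
$$x_n^j:=\frac1{|S_n^j|}\sum_{i\in S_n^j}\Big(\alpha_nx^{(i)}+(1-\alpha_n)T^{(i)}u_n^{j,i}\Big).$$

*Step 2.* Put $x_{n+1}:=x_n^J$, increase $n$ by one, and return to Step 1.

The incremental algorithm of [7] has $\omega_n\equiv(\{1\},\dots,\{K\})$, and its broadcast algorithm has $\omega_n\equiv(I)$. One user per round corresponds to $J=1$ and $|S_n^1|=1$.

The *share* of user $i$ in round $n$ is $p_n^{(i)}:=\sum_{j:\,i\in S_n^j}1/|S_n^j|$. With $p:=J/K$, the imbalance over $\ell$ rounds is
$$D_{\ell,n}:=\max_{i\in I}\Big|\frac1\ell\sum_{k=n}^{n+\ell-1}p_k^{(i)}-p\Big|.$$

**Assumption 3.1.** *The sequences $\lambda_n>0$, $\alpha_n\in(0,1]$, $\beta_n\in[0,1]$, and $\eta_n:=\lambda_n-\lambda_{n+1}$ satisfy*

(S1) $\lambda_n\to0$, $\ \sum_n\alpha_n=\infty$, $\ \alpha_n=o(\lambda_n)$;

(S2) $\limsup_n|\eta_n|/(\alpha_n\lambda_n)<1$, $\ \eta_{n+1}-\eta_n=o(\alpha_n\lambda_n^2)$;

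(S3) $\alpha_{n+1}-\alpha_n=o(\alpha_n\lambda_n)$, $\ \lambda_n\beta_n=o(\alpha_n)$.

These conditions imply $\beta_n\to0$ and $1/\lambda_{n+1}-1/\lambda_n\to0$. Let $N_n$ be the least even integer not smaller than $1/\lambda_n$. Summing the increments of $1/\lambda_n$ shows that $N_n=o(n)$ and that, for each fixed $\tau$,

$$\sup_{|k-n|\le\tau N_n}|N_n\lambda_k-1|\to0\quad(n\to\infty).\tag{3.1}$$

**Assumption 3.2.** *The points $x_n^j$ form a bounded set.*

This follows from the boundedness assumptions of [7]. As in that paper, it can be enforced by replacing $T^{(i)}$ with $P_BT^{(i)}$, where $P_B$ is the projection onto a closed ball containing a solution.

**Theorem 3.1.** *Let Assumptions 2.1 and 3.1 hold. Let the schedule be a stationary process such that*
$$\lim_{\ell\to\infty}\mathbb E D_{\ell,0}=0,\tag{3.2}$$
*and let Assumption 3.2 hold almost surely. Then*
$$r(x_n)\to0,\qquad f(x_n)\to f^\star,\qquad\max_j\|x_n^j-x_n\|\to0\qquad\text{in probability}.$$
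*If the solution is unique, then $\langle x_n-x^\star,v\rangle\to0$ in probability for every $v\in H$.*

By the mean ergodic theorem, (3.2) holds for every stationary ergodic schedule with $\mathbb Ep_0^{(i)}=p$ for all $i$. No mixing rate is needed. Examples are independent uniform sampling, random reshuffling, and a stationary irreducible random walk on the network with uniform invariant distribution.

We now compare Theorem 3.1 with [7]. The step sizes there decrease to zero and satisfy (S1), together with
$$\frac1{\lambda_{n+1}}-\frac1{\lambda_n}=o(\alpha_{n+1}),\qquad1-\frac{\alpha_n}{\alpha_{n+1}}=o(\lambda_{n+1}),\qquad\beta_n=o(\alpha_{n+1}).$$
The first relation gives $\eta_n=o(\alpha_n\lambda_n^2)$ and hence (S2). The other two give (S3). The schedules of [7] are constant, with $D_{\ell,n}=0$, and for them convergence in probability is ordinary convergence. Thus all three theorems of [7] are special cases.

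The sequences (1.3) satisfy Assumption 3.1 whenever $0<a<b\le1$ and $c>b-a$. This admits Halpern's usual choice $\alpha_n=1/(n+1)$ and square-summable $\lambda_n$, both excluded in [7].

For $b\le1$, the restriction $a<b$ is necessary. Take $K=J=1$, $H=\mathbb R$, $T^{(1)}=\mathrm{Id}$, $f(x)=x^2/2$, $x^{(1)}=1$, and $\beta_n=0$. If $b\le a$ and $x_n\to0$, then eventually $x_{n+1}-x_n\ge\alpha_n-(\alpha_n+\lambda_n)|x_n|\ge\alpha_n/2$, a contradiction.

### 3.1. Proof of Theorem 3.1

The first two lemmas are stated so that Section 4 can reuse them. Fix $\kappa\ge1$ and functions $\varphi^{(i)}\colon H\to[0,\infty)$ that vanish on $X$ and satisfy

$$\|x-T^{(i)}x\|^2\le\kappa\varphi^{(i)}(x),\qquad\varphi^{(i)}(x)\le\|x-z\|^2+\kappa\varphi^{(i)}(z)\quad(x,z\in H).\tag{3.3}$$

Call $z$ a *comparison point* if

$$\|T^{(i)}x-z\|^2+\varphi^{(i)}(x)\le\|x-z\|^2+\kappa\varphi^{(i)}(z)\quad(x\in H,\ i\in I).\tag{3.4}$$

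In this section, take $\varphi^{(i)}(x):=\rho\|x-T^{(i)}x\|^2$ and $\kappa:=1/\rho$, with a common $\rho\le1/8$ from Proposition 2.1(ii). Then (3.3) holds because $\mathrm{Id}-T^{(i)}$ is 2-Lipschitz, and $x^\star$ is a comparison point.

Write $\sum^*$ for the weighted sum $\sum_{j=1}^J|S_n^j|^{-1}\sum_{i\in S_n^j}$, and define
$$R_n:=\sum\nolimits^*\varphi^{(i)}(u_n^{j,i}),\qquad G_n(z):=\sum\nolimits^*\big(f^{(i)}(x_n^{j-1})-f^{(i)}(z)\big),$$
$$\Phi:=\sum_{i\in I}\varphi^{(i)},\qquad\Delta_{\ell,n}:=\sum_{k=n}^{n+\ell-1}\big(\lambda_k+\sqrt{R_k}\big).$$

Consider a schedule for which Assumption 3.2 holds. The gradients used are bounded by some $M$. Once $\beta_n\le1/2$, an update cannot raise $\|d^{(i)}\|$ above $\max\{\|d^{(i)}\|,2M\}$, so the directions are bounded too. Let $B$ be a closed ball containing $x^\star$, the anchors, and all points $x_n^j$, $u_n^{j,i}$, $T^{(i)}u_n^{j,i}$. In Lemmas 3.1 and 3.2, the constants $C$ and the $o$-term are independent of $z$ and $\ell$. They depend on the schedule only through $B$ and the bound on the directions.

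**Lemma 3.1.** *For every comparison point $z\in B$,*
$$\|x_{n+1}-z\|^2+R_n+2\lambda_nG_n(z)\le\|x_n-z\|^2+\kappa J\Phi(z)+o(\lambda_n).$$

*Proof.* Expanding the square and using the convexity of $f^{(i)}$ gives
$$\|u_n^{j,i}-z\|^2\le\|x_n^{j-1}-z\|^2-2\lambda_n\big(f^{(i)}(x_n^{j-1})-f^{(i)}(z)\big)+C\lambda_n(\beta_n+\lambda_n).$$
The convexity of $\|\cdot\|^2$ gives
$$\|x_n^j-z\|^2\le\frac1{|S_n^j|}\sum_{i\in S_n^j}\|T^{(i)}u_n^{j,i}-z\|^2+C\alpha_n.$$
Connect these inequalities by (3.4) and sum over $j$. □

**Lemma 3.2.** *For all $n\ge0$, $\ell\ge1$, and $z\in B$, the following hold.*

(i) *All points $x_k^j$ and $u_k^{j,i}$ with $n\le k<n+\ell$ lie within $C\Delta_{\ell,n}$ of $x_n$.*

(ii) *If $D_{\ell,n}<p$, then $\Phi(x_n)\le C\Delta_{\ell,n}^2$.*

(iii) $\displaystyle r(x_n)+\Big|\frac1\ell\sum_{k=n}^{n+\ell-1}G_k(z)-p\big(f(x_n)-f(z)\big)\Big|\le C(D_{\ell,n}+\Delta_{\ell,n}).$

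*Proof.* (i) In a step of round $k$, the direction moves the point by at most $C\lambda_k$. The mapping moves it by at most $\sqrt{\kappa KR_k}$, by (3.3). The anchor moves it by at most $C\alpha_k\le C\lambda_k$. Add these bounds.

(ii) If $D_{\ell,n}<p$, each user $i$ acts at some step $j$ of some round $k\in[n,n+\ell)$. By (3.3) and (i),
$$\varphi^{(i)}(x_n)\le\|x_n-u_k^{j,i}\|^2+\kappa KR_k\le C\Delta_{\ell,n}^2.$$

(iii) If $D_{\ell,n}<p$, then (ii) and (3.3) give $r(x_n)\le C\Delta_{\ell,n}$. Otherwise $r(x_n)\le CD_{\ell,n}$, since $r$ is bounded on $B$. The functions $f^{(i)}$ are Lipschitz on $B$, so (i) yields
$$\Big|G_k(z)-\sum_{i\in I}p_k^{(i)}\big(f^{(i)}(x_n)-f^{(i)}(z)\big)\Big|\le C\Delta_{\ell,n}.$$
Averaging over $k$ completes the proof. □

**Lemma 3.3.** *Fix a schedule, and let $\tilde x_n^j$ be generated with $\beta_n$ replaced by $0$. If one of the two runs satisfies Assumption 3.2, then both do, and $\max_j\|x_n^j-\tilde x_n^j\|\to0$.*

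*Proof.* For large $n$, we have $\beta_n\le1/2$, and $\mathrm{Id}-\lambda_n\nabla f^{(i)}$ is nonexpansive. Let $e$ be the distance between the current points of the two runs, and let $\bar e$ be its maximum so far. Since one run is bounded, all gradients used so far have norm at most $C(1+\bar e)$. A bound of the same form then holds for the stored directions. After one more step, the distance is at most
$$(1-\alpha_n)e+C\lambda_n\beta_n(1+\bar e).$$
By (S3), eventually $C\lambda_n\beta_n\le\alpha_n/2$, and this quantity is then at most $\max\{\bar e,1\}$. Hence $\bar e$ stays bounded, and Proposition 2.2 gives $e\to0$. □

The key lemma follows. Let $\theta$ be the shift of schedules, $(\theta\omega)_n:=\omega_{n+1}$. Each $x_n=x_n(\omega)$ depends only on $\omega_0,\dots,\omega_{n-1}$, so it is a random variable with finitely many values.

**Lemma 3.4.** *Suppose that $\beta_n\equiv0$, that the schedule is stationary, and that the points $x_n^j(\omega)$ lie in one bounded set for all $\omega$. Then*
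$$a_n:=\mathbb E\|x_{n+1}(\omega)-x_n(\theta\omega)\|^2=o(\lambda_n^2).$$

*Proof.* Let $v,v'\in H$, $q:=\nabla f^{(i)}(v)$, and $q':=\nabla f^{(i)}(v')$. Proposition 2.1(iv) gives
$$\langle\lambda_{n+1}q-\lambda_nq',v-v'\rangle\ge-\eta_n\big(f^{(i)}(v)-f^{(i)}(v')\big)+\frac{\lambda_{n+1}}{2L}\|q-q'\|^2.$$
Moreover, $\|\lambda_{n+1}q-\lambda_nq'\|^2\le2\lambda_{n+1}^2\|q-q'\|^2+2\eta_n^2\|q'\|^2$. Once $\lambda_{n+1}\le1/(2L)$, it follows that

$$\|(v-\lambda_{n+1}q)-(v'-\lambda_nq')\|^2\le\|v-v'\|^2+2\eta_n\big(f^{(i)}(v)-f^{(i)}(v')\big)+2\eta_n^2\|q'\|^2.\tag{3.5}$$

By (S2), choose $0<\gamma_0<\gamma<1$ such that $|\eta_n|\le\gamma_0\alpha_n\lambda_n$ for large $n$. Round $n+1$ of $\omega$ and round $n$ of $\theta\omega$ use the same groups $S^j:=S_{n+1}^j$. Put $v^j:=x_{n+1}^j(\omega)$ and $\bar v^j:=x_n^j(\theta\omega)$. Let $y$ and $\bar y$ be the means over $S^j$ of the outputs of the mappings in the two runs. Then
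$$\|v^j-\bar v^j\|\le(1-\alpha_n)\|y-\bar y\|+C|\alpha_{n+1}-\alpha_n|.$$
Square this, using $(s+t)^2\le(1+\epsilon)s^2+(1+1/\epsilon)t^2$ with $\epsilon:=(1-\gamma)\alpha_n$. For $\alpha_n\le1-\gamma$ we obtain
$$\|v^j-\bar v^j\|^2\le(1-2\gamma\alpha_n)\|y-\bar y\|^2+C\frac{(\alpha_{n+1}-\alpha_n)^2}{\alpha_n}.$$
The last term, $\alpha_n|\eta_n|$, and $\eta_n^2$ are all $o(\alpha_n\lambda_n^2)$. The convexity of $\|\cdot\|^2$, the nonexpansivity of $T^{(i)}$, and (3.5) therefore give, uniformly in $\omega$,
$$\|v^j-\bar v^j\|^2\le(1-2\gamma\alpha_n)\|v^{j-1}-\bar v^{j-1}\|^2+\frac{2\eta_n}{|S^j|}\sum_{i\in S^j}\big(f^{(i)}(v^{j-1})-f^{(i)}(\bar v^{j-1})\big)+o(\alpha_n\lambda_n^2).$$

Sum over $j$, replacing the contraction factor by $1$ when $j\ge2$. The middle terms add up to $2\eta_n$ times $G_{n+1}(x^\star)(\omega)-G_n(x^\star)(\theta\omega)$. Put $g_n:=\mathbb EG_n(x^\star)$, which is a bounded sequence. Since $\theta\omega$ and $\omega$ have the same law,
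$$a_{n+1}\le(1-2\gamma\alpha_n)a_n+2\eta_n(g_{n+1}-g_n)+o(\alpha_n\lambda_n^2).$$

Now put $b_n:=a_n-2\eta_ng_n$. (A correction of this kind also appears in the energy of [2].) Then
$$b_{n+1}\le(1-2\gamma\alpha_n)b_n-4\gamma\alpha_n\eta_ng_n+2(\eta_n-\eta_{n+1})g_{n+1}+o(\alpha_n\lambda_n^2).$$
By (S1) and (S2), every term on the right except the first is $o(\alpha_n\lambda_n^2)$. Since $\lambda_{n+1}\ge(1-\gamma_0\alpha_n)\lambda_n$, the numbers $c_n:=\max\{b_n,0\}/\lambda_n^2$ satisfy
$$c_{n+1}\le\big(1-(\gamma-\gamma_0)\alpha_n\big)c_n+o(\alpha_n)$$
for large $n$. Proposition 2.2 gives $c_n\to0$. Finally, $\eta_n=o(\lambda_n^2)$, so $a_n=o(\lambda_n^2)$. □

*Proof of Theorem 3.1.* By Lemma 3.3 we may assume that $\beta_n\equiv0$.

Given $\varepsilon>0$, choose a closed ball $B_0$ centered at $x^\star$ that contains $x_0$ and the anchors. Take it so large that, with probability at least $1-\varepsilon$, it contains all points $T^{(i)}u_n^{j,i}$. Replace $T^{(i)}$ with $P_{B_0}T^{(i)}$. On that event the run is unchanged. By Proposition 2.1(i), Assumption 2.1 still holds with the same $x^\star$ and $f^\star$. The residual is unchanged on $B_0$ because $T^{(i)}(B_0)\subset B_0$. It thus suffices to treat the new run, which stays in $B_0$ for every schedule.

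Stationarity and Lemma 3.4 give
$$\mathbb E\|x_n-x^\star\|^2-\mathbb E\|x_{n+1}-x^\star\|^2=\mathbb E\Big[\|x_n(\theta\omega)-x^\star\|^2-\|x_{n+1}(\omega)-x^\star\|^2\Big]\le C\sqrt{a_n}=o(\lambda_n).$$
Lemma 3.1 with $z=x^\star$ now yields $\mathbb ER_n+2\lambda_ng_n\le o(\lambda_n)$. Hence $\mathbb ER_n\to0$ and $\limsup_ng_n\le0$. In particular, $\mathbb E\Delta_{\ell,n}\to0$ for each $\ell$, and Lemma 3.2(i) gives the claim about $x_n^j$.

Take expectations in Lemma 3.2(iii). Since $\mathbb ED_{\ell,n}=\mathbb ED_{\ell,0}$,
$$\limsup_n\mathbb Er(x_n)\le C\,\mathbb ED_{\ell,0},\qquad\limsup_n\mathbb E\big[f(x_n)-f^\star\big]\le C\,\mathbb ED_{\ell,0}.$$
By (3.2), the right sides vanish as $\ell\to\infty$. The first part of Proposition 2.3 then gives $\mathbb E\max\{f^\star-f(x_n),0\}\to0$, so $\mathbb E|f(x_n)-f^\star|\to0$. If the solution is unique, the second part gives $\mathbb E|\langle x_n-x^\star,v\rangle|\to0$. □

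## 4. Pathwise Convergence for Mappings with a Potential

Call $\varphi\colon H\to[0,\infty)$ a *potential* of $T$ if $\varphi$ has a zero and, for some $\kappa\ge1$,

$$\|Tx-z\|^2+\varphi(x)\le\|x-z\|^2+\kappa\varphi(z)\quad(x,z\in H).\tag{4.1}$$

This is a discrete relative of angle-boundedness [3]. Taking $x\in\mathrm{Fix}(T)$ and $z$ a zero of $\varphi$ shows that $\varphi$ vanishes on $\mathrm{Fix}(T)$. Taking $z=x$, or dropping the first term, gives the two inequalities in (3.3).

**Proposition 4.1.** *The following mappings have potentials:*

(i) *$\mathrm{Id}-\nabla g$, where $g$ is convex, has a minimizer, and has a $\Lambda$-Lipschitz gradient with $\Lambda<2$;*

(ii) *$\mathrm{prox}_h$, where $h$ is proper, lower semicontinuous, convex, and has a minimizer, and in particular every metric projection;*

(iii) *compositions and convex combinations of finitely many mappings that have potentials and a common fixed point;*

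(iv) *$\mathrm{prox}_h\circ(\mathrm{Id}-\nabla g)$, with $g$ and $h$ as above, except that only $g+h$ need have a minimizer.*

*Proof.* (i) We may assume $\min g=0$ and $\Lambda\ge1$. Proposition 2.1(iv) gives $\|\nabla g\|^2\le2\Lambda g$ and
$$\begin{aligned}\|Tx-z\|^2-\|x-z\|^2&\le2g(z)-2g(x)+\|\nabla g(x)\|^2-\Lambda^{-1}\|\nabla g(x)-\nabla g(z)\|^2\\&\le2g(z)-2(2-\Lambda)g(x)+4\sqrt{g(x)g(z)}\\&\le-(2-\Lambda)g(x)+\Big(2+\frac4{2-\Lambda}\Big)g(z).\end{aligned}$$
Thus $(2-\Lambda)g$ is a potential.

(ii) Apply (i) to the Moreau envelope of $h$, whose gradient $\mathrm{Id}-\mathrm{prox}_h$ is 1-Lipschitz.

(iii) For a convex combination, take the same combination of the potentials. For $T_2T_1$, put $\varphi:=\varphi_1+\varphi_2\circ T_1$, and use a common $\kappa$. Two applications of (4.1) give
$$\|T_2T_1x-z\|^2+\varphi(x)\le\|x-z\|^2+\kappa\varphi_1(z)+\kappa\varphi_2(z).$$
By (3.3), $\varphi_2(z)\le\|z-T_1z\|^2+\kappa\varphi_2(T_1z)\le\kappa\varphi(z)$.

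(iv) Let $z$ minimize $g+h$. Subtract $\langle\nabla g(z),\cdot\rangle$ from $g$ and add it to $h$. The mapping is unchanged, and $z$ now minimizes both functions. Apply (i)–(iii). □

This covers the mappings proposed for applications in [7, (1.3) and (1.4)], provided that the gradient step in the latter is strictly below the nonexpansivity threshold.

**Theorem 4.1.** *Let Assumptions 2.1 and 3.1 hold, and let each $T^{(i)}$ have a potential. Fix a schedule that satisfies Assumption 3.2 and*

$$\lim_{\ell\to\infty}\limsup_{n\to\infty}\frac1{N_n}\sum_{k=n}^{n+N_n-1}D_{\ell,k}=0.\tag{4.2}$$

*Then $r(x_n)\to0$ and $f(x_n)\to f^\star$. If the solution is unique, then $x_n\rightharpoonup x^\star$.*

Every sequence of permutations satisfies (4.2), because $D_{\ell,k}=0$.

If $\lambda_n\log n\to0$, then (4.2) also holds almost surely for independent, identically distributed rounds with $\mathbb Ep_0^{(i)}=p$ for all $i$. Indeed, the variables $D_{\ell,k}$ are bounded, and they are independent within each residue class of $k$ modulo $\ell$. By Hoeffding's inequality, the average in (4.2) exceeds $\mathbb ED_{\ell,0}+\varepsilon$ with probability $O(e^{-cN_n})$, where $c=c(\ell,\varepsilon)>0$. These probabilities are summable, so the Borel–Cantelli lemma and (3.2) apply.

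### 4.1. Proof of Theorem 4.1

We use Lemmas 3.1 and 3.2 with the potentials as $\varphi^{(i)}$, so that every point is a comparison point. Fix an integer $Q\ge1$, and put
$$N:=N_n,\qquad W:=\{k:n-2^QN\le k<n\},\qquad F:=\max\{f-f^\star,0\}.$$

**Lemma 4.1.** *As $n\to\infty$, uniformly in $t\in W$ and $z\in B$,*
$$\|x_n-z\|^2+\sum_{k=t}^{n-1}\Big(R_k+\frac{2p}NF(x_k)\Big)\le\|x_t-z\|^2+(n-t)\Big(\kappa J\Phi(z)+\frac{2p}NF(z)\Big)+o(1).$$

*Proof.* Fix $\ell$. Sum Lemma 3.1 with $z=x^\star$ over $W$ and the next $\ell$ indices. By (3.1), the sum of $R_k$ over these indices stays bounded. The Cauchy–Schwarz inequality then gives $N^{-1}\sum_{k\in W}\Delta_{\ell,k}\to0$.

The set $W$ consists of $2^Q$ blocks of length $N$, and $N_k/N\to1$ uniformly on $W$. Hence (4.2) implies

$$\lim_{\ell\to\infty}\limsup_{n\to\infty}\frac1N\sum_{k\in W}(D_{\ell,k}+\Delta_{\ell,k})=0.\tag{4.3}$$

By Lemma 3.2(iii), $N^{-1}\sum_{k\in W}r(x_k)\to0$. Proposition 2.3 then gives

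$$\frac1N\sum_{k\in W}\max\{f^\star-f(x_k),0\}\to0.\tag{4.4}$$

In $\sum_{k=t}^{n-1}\lambda_kG_k(z)$, replacing $\lambda_k$ with $1/N$ costs $o(1)$. Replacing each $G_k(z)$ with the mean of $G_k(z),\dots,G_{k+\ell-1}(z)$ then costs $O(\ell/N)$. Apply Lemma 3.2(iii), let $n\to\infty$, and then let $\ell\to\infty$. By (4.3),
$$\sum_{k=t}^{n-1}\lambda_kG_k(z)=\frac pN\sum_{k=t}^{n-1}\big(f(x_k)-f(z)\big)+o(1)$$
uniformly in $t$ and $z$. Now sum Lemma 3.1 from $t$ to $n-1$ and use (4.4). □

*Proof of Theorem 4.1.* Below, $C$ is independent of $Q$, and $n$ is large in terms of $Q$. Fix $\ell$ such that the upper limit in (4.2) is less than $p/2$.

Lemma 4.1 with $z=x^\star$ gives $\sum_{k\in W}(R_k+F(x_k)/N)\le C$. One of the disjoint sets
$$W_q:=\{k:n-2^{q+1}N\le k<n-2^qN\}\quad(0\le q<Q)$$
therefore satisfies $\sum_{k\in W_q}(R_k+F(x_k)/N)\le C/Q$.

By Markov's inequality, at least half of the indices $k\in W_q$ have $D_{\ell,k}<p$. Those that also satisfy $k+\ell-1\in W_q$ form a set $W'$ with $|W'|\ge2^qN/4$. Lemma 3.2(ii) gives
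$$\sum_{k\in W'}\Phi(x_k)\le C\sum_{k\in W_q}(\lambda_k^2+R_k)\le\frac CQ.$$
Consequently, some $t\in W'$ satisfies
$$\Phi(x_t)+\frac{F(x_t)}N\le\frac C{2^qNQ}.$$

Apply Lemma 4.1 with $z=x_t$. Since $n-t\le2^{q+1}N$, we get $\|x_n-x_t\|^2\le C/Q$. The functions $F$ and $r$ are Lipschitz on $B$, and $r^2\le\kappa\Phi$. Thus
$$\limsup_n\big(F(x_n)+r(x_n)\big)\le C/\sqrt Q.$$
Let $Q\to\infty$ and apply Proposition 2.3. □

## 5. Counterexamples to Pathwise Convergence

The next theorem shows that Theorem 3.1 cannot be strengthened to almost sure convergence, and that Theorem 4.1 fails without potentials.

**Theorem 5.1.** *Let $H$ be separable and infinite-dimensional, and let the step sizes satisfy Assumption 3.1. In each case below there are firmly nonexpansive $T^{(i)}$, strictly convex quadratic $f^{(i)}$, and $v\in H$ such that Assumption 2.1 holds with $x^\star=0$, and Algorithm 3.1 with $x_0=x^{(i)}=0$ satisfies Assumption 3.2 and*
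$$\limsup_{n\to\infty}\langle x_n-x^\star,v\rangle>0.$$

(i) *$K=2$, and one user per round is chosen by independent tosses of a fair coin. The conclusion holds almost surely.*

(ii) *$K=3$, and the schedule is a suitable deterministic sequence of the two orders $(1,2,3)$ and $(1,3,2)$.*

In both examples the gradients slowly charge a remote group of coordinates. The order of the users then causes a rapid discharge into one fixed coordinate.

### 5.1. Proof of Theorem 5.1

By Lemma 3.3, we may assume $\beta_n\equiv0$. We may also assume $\lambda_n\le1$, since a constant factor can be moved from the step sizes to the objective.

Let $E:=\ell^2$ have the orthonormal basis $e_0,e_1,\dots$, and let $H:=\mathbb R\times\ell^2(E)$. Write its points as $(s,w)$ with $w=(w_k)_{k\ge1}$, write $x_n=(s_n,(w_{n,k})_k)$, and take $v:=(1,0)$. Block $k$ has parameters $\delta_k\in(0,2^{-k}]$, $\psi_k\in(0,1)$, and a unit vector $g_k\in E$, all chosen later. Define
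$$f^{(i)}(s,w):=\frac{s^2}2+\frac12\sum_k\delta_k\|w_k-e_0\|^2,$$
$$\Gamma:=\Big\{(s,w):s+\tfrac1{100}+\langle g_k,w_k\rangle\ge0\text{ for all }k\Big\},$$
$$T^{(i)}:=\tfrac12\big(\mathrm{Id}+P_\Gamma U^{(i)}\big),\qquad U^{(i)}(s,w):=\Big(s,\big((2Z_k^{(i)}-\mathrm{Id})w_k\big)_k\Big).$$

To specify $Z_k^{(i)}$, let $Z_k^\pm$ be $1-\psi_k^2$ times the rotation of $E$ through $\pm\psi_k$ in the plane of $e_0,e_1$. Since $0<1-\psi_k^2<\cos\psi_k$, we have $\|2Z_k^\pm-\mathrm{Id}\|<1$.

- In case (i), $Z_k^{(1)}:=Z_k^+$ and $Z_k^{(2)}:=Z_k^-$.
- In case (ii), $Z_k^{(1)}:=Z_k^+$, $Z_k^{(2)}$ is the orthogonal projection onto $e_1^\perp$, and $Z_k^{(3)}:=(\mathrm{Id}+V)/2$. Here $Ve_0:=e_0$ and $Ve_j:=e_{j+1}$ for $j\ge1$.

All $U^{(i)}$ are nonexpansive, so all $T^{(i)}$ are firmly nonexpansive. Because $0\in\Gamma$, the equation $x=P_\Gamma U^{(i)}x$ implies $\|x\|^2+\|x-U^{(i)}x\|^2\le\|x\|^2$, and hence $U^{(i)}x=x$. It follows that $X=\{(s,0):s\ge-1/100\}$ and $x^\star=0$.

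For $s\ge0$, we have $P_\Gamma(s,w)=(s',(w_k+\mu_kg_k)_k)$, where

$$\mu_k=\max\Big\{-s'-\tfrac1{100}-\langle g_k,w_k\rangle,\,0\Big\},\qquad s'=s+\sum_k\mu_k.\tag{5.1}$$

Indeed, on $s'\ge0$ the sum has finitely many nonzero terms and is continuous and nonincreasing. Thus (5.1) has a solution $s'\ge s$, and these equations are the sufficient Karush–Kuhn–Tucker conditions for the projection.

A step by user $i$ in round $n$ therefore has the form

$$\begin{aligned}s^+&=(1-\alpha_n)(1-\lambda_n)s+\sum_k\nu_k,\\w_k^+&=(1-\alpha_n)Z_k^{(i)}\big((1-\lambda_n\delta_k)w_k+\lambda_n\delta_ke_0\big)+\nu_kg_k,\end{aligned}\tag{5.2}$$

where $\nu_k:=(1-\alpha_n)\mu_k/2\ge0$, and $\mu_k$ are the multipliers of the projection made in that step.

By (5.1), $P_\Gamma$ projects each block onto a half-space containing $0$, so it does not increase the norm of the block. If all blocks have norm at most $1$, then also $s'\le\max\{s,1\}$. By induction, $0\le s\le1$ and $\|w_k\|\le1$ at all times. Every round contains a step with $Z_k^\pm$, so

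$$\|w_{n+1,k}\|\le q_k\|w_{n,k}\|+3\lambda_n\delta_k,\qquad q_k:=\tfrac12\big(1+\|2Z_k^+-\mathrm{Id}\|\big)<1.\tag{5.3}$$

We now fix one block and drop its index $k$, so that $w_n$ denotes this block at the start of round $n$. Let $\delta=1/A$ with an integer $A\ge100$. For a large round number $m$, put
$$N:=N_m,\qquad\psi:=\sqrt{\delta/N}.$$
Limits below are taken as $m\to\infty$ with $A$ fixed. By (3.1), $N\lambda_n\to1$ and $N\alpha_n\to0$ uniformly for $n$ within any fixed multiple of $N$ from $m$. All estimates are uniform in the parameters of the other blocks. By *free motion* we mean the recursion for $w$ in (5.2) with the term $\nu g$ deleted.

**Lemma 5.1.** *Fix $\tau$. For large $m$ and all $t\in[m,m+\tau N]$, the following holds. If the free motion $\bar w$ started from $w_t$ satisfies $\langle g,\bar w_{t+N}\rangle\le-1/20$, then $s_n>10^{-3}$ for some $n\in[t,t+N+1]$.*

*Proof.* Suppose not. Since $s^+\ge(1-\alpha_n-\lambda_n)s$, we then have $s\le c:=2\cdot10^{-3}$ throughout rounds $t,\dots,t+N$.

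By (5.2), $\nu\le s^+-s+(\alpha_n+\lambda_n)s$. Rounds $t,\dots,t+N-1$ contain at most $3N$ steps, so the sum of $\nu$ over them is at most $5c$. The steps of the free motion are nonexpansive. Hence $\|w_{t+N}-\bar w_{t+N}\|\le5c$.

The first step of round $t+N$ uses $Z^\pm$, and $\|Z^\pm-\mathrm{Id}\|\to0$. Its multipliers add up to at most $2c/(1-\alpha_{t+N})\le3c$. Since the projected point belongs to $\Gamma$,
$$0\le4c+\tfrac1{100}+\langle g,w_{t+N}\rangle+3c+o(1)\le12c-\tfrac1{25}+o(1).$$
The right side is negative for large $m$, a contradiction. □

**Lemma 5.2.** *In case (i), take $g:=e_0$. For every $\varepsilon>0$ and all large $m$, with probability at least $1-\varepsilon$ there is $n\ge m$ with $s_n>10^{-3}$.*

*Proof.* The block stays in the plane of $e_0,e_1$, which we identify with $\mathbb C$. With independent fair signs $\sigma_n$, recursion (5.2) becomes
$$w_{n+1}=e^{\mathbf i\sigma_n\psi}(c_nw_n+b_n)+\nu_n,$$
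where
$$c_n:=(1-\alpha_n)(1-\psi^2)(1-\lambda_n\delta),\qquad b_n:=(1-\alpha_n)(1-\psi^2)\lambda_n\delta.$$
We have $N(1-c_n)\to2\delta$ and $Nb_n\to\delta$. Thus $b_n\ge\frac25(1-c_n)$ for large $m$.

A *trial* consists of rounds $t-3AN,\dots,t+N-1$. Call it successful if
$$\Big|\psi\sum_{l=n}^{t-1}\sigma_l\Big|<\frac\pi3\quad(t-3AN\le n<t),\qquad\Big|\psi\sum_{l=t}^{t+N-1}\sigma_l-\pi\Big|<\frac1{100}.$$
By Donsker's theorem, the rescaled partial sums converge in law to $\sqrt\delta$ times a Brownian motion on $[0,3A+1]$. The corresponding set of continuous paths is open and nonempty, so it has positive Wiener measure. For large $m$, the probability of success is therefore at least some $\pi_A>0$ that depends only on $A$.

Choose $Q$ with $(1-\pi_A)^Q\le\varepsilon$. The first $Q$ consecutive disjoint trials starting at round $m$ are independent. With probability at least $1-\varepsilon$, one of them succeeds.

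Consider a successful trial, and put $\Pi:=\prod_{n=t-3AN}^{t-1}c_n$, so that $\Pi\to e^{-6}$. Unroll the recursion up to time $t$. Each input $b_n$ or $\nu_n$ is nonnegative and is rotated by less than $\pi/3$. Since $\sum_n(1-c_n)\prod_{l>n}c_l=1-\Pi$,
$$\mathrm{Re}\,w_t\ge-\Pi+\tfrac15(1-\Pi)\ge\tfrac16.$$

Over the next $N$ rounds, the free motion multiplies $w_t$ by a number within $3\delta+1/100$ of $-1$. It also adds a term of modulus at most $2\delta$. Hence
$$\mathrm{Re}\,\bar w_{t+N}\le-\tfrac16+5\delta+\tfrac1{100}<-\tfrac1{20},$$
and Lemma 5.1 applies. □

**Lemma 5.3.** *There is $A_0\ge100$ with the following property in case (ii). Let $A\ge A_0$ and $3M/A\le1/200$. For all large $m$, one can choose $g$ and the orders in rounds $M\le n<m+AN$ so that $s_n>10^{-3}$ for some $n\ge m$. Either order may be used in each remaining round.*

*Proof.* We first choose a binary signal. For $\xi\in\{0,1\}^A$, indexed from $0$, put $\chi(\tau):=\sqrt\delta\,(2\xi_{A-1-\lfloor\tau\rfloor}-1)$ on $[0,A)$, and $\chi:=0$ elsewhere. Define
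$$Y(t):=\frac{\sqrt{2\delta}}3\int_0^te^{-4\delta\tau}\xi_{\lfloor t-\tau\rfloor}\chi(\tau)\,d\tau\quad(0\le t\le A).$$
At an integer $t$,
$$Y(t)=\sum_{l=0}^{t-1}h_l\,\xi_{t-1-l}(2\xi_{A-1-l}-1),\qquad h_l:=\frac{\sqrt2\,\delta}3\int_l^{l+1}e^{-4\delta\tau}d\tau\le\delta.$$
Between consecutive integers, $Y$ is a convex combination of its values at those integers.

Take independent fair bits $\xi_l$. Then $\mathbb EY(t)=0$ for integers $t<A$, while $\mathbb EY(A)=\sqrt2(1-e^{-4})/24>0.057$. Changing one bit changes each of these values of $Y$ by at most $3/A$. By the bounded differences inequality [10], each deviates from its mean by more than $\epsilon$ with probability at most $2e^{-2\epsilon^2A/9}$. For a suitable $A_0$, a union bound provides $\xi$ such that

$$Y(t)\le\tfrac1{200}\quad(0\le t\le A-1),\qquad Y(A)\ge0.052.\tag{5.4}$$

Fix this $\xi$, and put
$$g:=-\sqrt{2/N}\sum_{j\ge0}\chi(2j/N)\,e_{j+2}.$$
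This is a unit vector because $N$ is even. In round $m+l$, where $0\le l<AN$, use the order $(1,3,2)$ if $\xi_{\lfloor l/N\rfloor}=1$. In all other rounds of $[M,m+AN)$, use $(1,2,3)$.

Under either order, the $e_1$-coordinate is zero at the end of a round. Thus $w_n=u_ne_0+z_n$, with $z_n$ in the closed span of $e_2,e_3,\dots$. The recursion for $u_n$ depends neither on the order nor on $\nu$. Within any fixed multiple of $N$ from $m$, it reads
$$u_{n+1}=\Big(1-\frac{9\delta}{2N}\Big)u_n+\frac{3\delta}N+o(1/N).$$
Iterate it from round $m-\tau N$, use $|u_n|\le1$, and let the integer $\tau$ tend to infinity after $m$. This shows that $u_n\to2/3$ uniformly on $[m,m+AN]$.

By (5.3), $\|z_M\|\le1/200$. Under the order $(1,2,3)$, the $e_1$-coordinate is erased before the shift can move it into $z$. By induction and (5.1), $\nu=0$ in rounds $M\le n<m$, and $\|z_{n+1}\|\le(1-\lambda_n\delta)\|z_n\|$ there. Since $\sum_n\lambda_n=\infty$, we get $z_m\to0$.

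Under the order $(1,3,2)$, half of the $e_1$-coordinate is moved into $z$ before it is erased. The free motion started at round $m$ therefore satisfies
$$\bar z_{m+l+1}=c_l\,\tfrac12(\mathrm{Id}+V)\bar z_{m+l}+b_l\,\xi_{\lfloor l/N\rfloor}e_2,$$
with scalars such that $N(1-c_l)\to4\delta$ and $b_l/\psi\to1/3$ uniformly in $l$.

If $\zeta_j$ is binomial with parameters $j$ and $1/2$, then
$$-\Big\langle g,\big(\tfrac12(\mathrm{Id}+V)\big)^je_2\Big\rangle=\sqrt{2/N}\;\mathbb E\chi(2\zeta_j/N).$$
For $j\le AN$, the variable $2\zeta_j/N$ has mean $j/N$ and variance at most $A/N$. Since $\chi$ is a fixed step function, Chebyshev's inequality gives
$$\frac1N\sum_{j\le AN}\big|\mathbb E\chi(2\zeta_j/N)-\chi(j/N)\big|\to0.$$
Unrolling the free motion now produces a Riemann sum for $Y$:

$$-\langle g,\bar z_{m+l}\rangle=Y(l/N)+o(1)\quad\text{uniformly for }0\le l\le AN.\tag{5.5}$$

We also have $\|V^*g-g\|\to0$, because the entries of $g$ are $O(N^{-1/2})$ and change value at most $A+1$ times. Hence, along the free motion, the inner product entering (5.1) at each step of round $m+l$ equals $\langle g,\bar z_{m+l}\rangle+o(1)$. By (5.4) and (5.5), it exceeds $-1/100$ when $l\le(A-1)N$.

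By induction, $\nu=0$ in these rounds, so the true and free motions agree up to $t:=m+(A-1)N$. Finally, (5.4) and (5.5) give $\langle g,\bar w_{t+N}\rangle\le-1/20$ for large $m$. Apply Lemma 5.1. □

*Proof of Theorem 5.1.* We choose the blocks one at a time, starting from $M_0:=1$. Given $M_{k-1}$, choose an integer $A_k\ge A_0$ with $3M_{k-1}/A_k\le2^{-k}/100$, and put $\delta_k:=1/A_k$.

In case (i), obtain $m_k>M_{k-1}$, $\psi_k$, and $g_k$ from Lemma 5.2 with $\varepsilon=2^{-k}$. In case (ii), obtain them from Lemma 5.3 with $M=M_{k-1}$.

Since $q_k<1$ and $\lambda_n\to0$, inequality (5.3) provides $M_k>m_k+A_kN_{m_k}$ such that $\|w_{n,k}\|\le2^{-k}$ for all $n\ge M_k$, whatever the later choices. In case (ii), use $(1,2,3)$ in all rounds before $M_k$ that have not yet been assigned an order.

Inequality (5.3) also gives $\|w_{n,k}\|\le3n\delta_k\le2^{-k}$ for $n\le M_{k-1}$. At each time, therefore, at most one block has norm above $2^{-k}$, and $\|x_n\|^2\le3$. A round has at most three steps, so Assumption 3.2 holds.

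In case (ii), for every $k$ there is $n\ge m_k$ with $s_n>10^{-3}$. In case (i), the Borel–Cantelli lemma shows that almost surely this holds for all large $k$. In both cases, $\limsup_n\langle x_n,v\rangle\ge10^{-3}$. □

## 6. Conclusion and Future Work

We analyzed the update of [7] when the order of users changes, assuming smooth convex objectives, bounded iterates, and step-size conditions weaker than the original ones. For a unique solution, weak convergence holds in probability under every stationary ergodic schedule with equal shares. It holds along every sequence of permutations if the mappings have potentials. For general firmly nonexpansive mappings, it can fail along a sequence of permutations, and it can fail almost surely under independent sampling.

Two questions remain. The first is whether independent uniformly random permutations give almost sure weak convergence for all firmly nonexpansive mappings. Theorem 3.1 gives convergence in probability in that case, and neither counterexample applies to it. The second is to determine when Assumption 3.2 holds without projecting onto a ball.
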